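# Dimension Limits of Piecewise Constant Stochastic Barrier Functions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Piecewise constant (PWC) stochastic barrier functions (SBFs) are synthesized by a linear program in which each transition probability between two cells is replaced by an interval. This paper studies how the number of cells must grow with the dimension $n$ when the partition is chosen optimally. We use one benchmark: $n$ decoupled stable linear Gaussian systems, a ball as the safe set, and a single initial state. The safety threshold is any fixed number in $(0,0.99]$, the horizon $N$ is a sufficiently large constant, and the noise variance is proportional to $1/N$. A quartic polynomial certifies this benchmark in every dimension. With the exact transition kernel, the least number of convex cells of a PWC certificate lies between $\exp(\Omega(\sqrt n))$ and $\exp(O(\sqrt n\log n))$. With the tightest possible intervals, it is $n^{\Theta(n)}$. For axis-parallel boxes, the two numbers are $n^{n/2}$ and $n^n$, up to factors $e^{O(n)}$. The lower bounds also cover time-varying PWC barriers and interval Markov chain abstractions with such cells. Thus, interval bounds can turn a subexponential problem into a superexponential one, and no adaptive choice of convex cells prevents this.

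## 1 Introduction

Safety certificates for stochastic systems are useful only if they can be computed at the dimensions that arise in applications. *Stochastic barrier functions* (SBFs) bound the probability of leaving a safe set through a one-step inequality [2–4]. Mazouz, Mathiesen, Laurenti and Lahijanian [1] proposed SBFs that are *piecewise constant* (PWC) on a partition of the safe set. They enclose each transition probability between two cells in an interval and solve the resulting linear program by three algorithms, reaching dimension eight. They leave open how to reduce the cost by refining the partition adaptively.

The size of such a certificate depends on three choices: constant pieces, the shape of the cells, and the interval bounds. To see how far the method can be improved, one needs to know the cost of each choice under the best partition.

To illustrate, consider $n$ independent copies of a stable scalar linear Gaussian system, whose total energy must stay below $n+\sqrt n$. A quartic polynomial proves that this holds with probability at least $0.99$. Table 1 gives the number of cells that a PWC certificate needs.

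**Table 1.** Least number of cells for the benchmark of Definition 2. The threshold and a sufficiently large horizon are fixed, and $n\to\infty$.

| Cells | Exact kernel | Interval bounds |
|---|---|---|
| Axis-parallel boxes | $(\Theta(\sqrt n))^n$ | $(\Theta(n))^n$ |
| Convex sets | from $e^{\Omega(\sqrt n)}$ to $e^{O(\sqrt n\log n)}$ | $n^{\Theta(n)}$ |
| Arbitrary sets | $O(1)$ | $O(1)$ |

Constant pieces alone cost nothing in terms of $n$, and convexity alone has a subexponential cost. Convex cells together with interval bounds cost more than $C^n$ for every constant $C$.

The contributions of this work are:

- A separation between exact and interval certificates with convex cells on this benchmark. The lower bound holds for all convex partitions, and hence for every refinement strategy that produces them.
- Bounds for boxes that match up to $e^{O(n)}$. To this precision, interval bounds square the number of cells.
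- The same lower bounds when the barrier and the partition may change at every step.
- A grid bound of $(Cn)^n$ cells for every Lipschitz system with additive isotropic Gaussian noise and a safe set of radius $O(\sqrt n)$, all other parameters being fixed. For boxes, the benchmark is therefore a worst case in this class, up to $e^{O(n)}$.

### 1.1 Related Work

Proposition 1 of [1] concerns the limit of fine uniform partitions and gives no rate. Later works provide a toolbox [5] and time-varying barriers [6]. Work [7] relates barriers and interval abstractions through dynamic programming, and observes that both scale exponentially with the dimension. Grid error bounds such as [8] give sufficient partition sizes, and our Theorem 2 is an estimate of that classical kind. None of these results rules out a much smaller adaptive partition.

The conservatism of intervals has motivated tighter abstractions, such as the factored models of [9]. Gracia and Lahijanian [10] show that intervals computed from reachable sets can remain uninformative under refinement. In our setting, the intervals are tight, refinement does converge, and the question is its cost. Delimpaltadakis and Gleizer [11] prove exponential lower bounds for abstractions of deterministic systems with a prescribed trajectory distortion. Our bounds concern a single safety property, for which no approximation of trajectories is required. To our knowledge, they are the first superexponential lower bounds for PWC-SBFs over all convex partitions.

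The closest geometric result is due to De, Nadimpalli and Servedio [12]: approximating a ball in Gaussian measure takes $2^{\Theta(\sqrt n)}$ halfspaces. Their upper bound adapts a random polytope of Nazarov [13], and so does ours. We additionally need an error bound that holds from every state of the polytope. Our lower bounds treat arbitrary convex partitions and use a different argument. They rely on the order structure of interval optimization [14] and on the I-MMSE identity [15]. Averaging that identity over logarithmic noise scales is an idea familiar from the theory of MMSE dimension [16].

## 2 Problem Formulation

Consider the system
$$\mathbf x_{k+1}=f(\mathbf x_k)+\sigma\mathbf v_k, \tag{1}$$
where the $\mathbf v_k$ are independent standard Gaussian vectors in $\mathbb R^n$. Let $X_s$ be a bounded safe set, $X_u$ its complement, $X_0\subseteq X_s$ the initial set, and $N$ the horizon. All sets and functions are Borel, and $|\cdot|$ is the Euclidean norm. We write
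$$p_Q(x)=\Pr[f(x)+\sigma\mathbf v\in Q],\qquad PB(x)=\mathbb E\,B(f(x)+\sigma\mathbf v).$$

A function $B\ge0$ is an *SBF* with constants $\eta,\beta\ge0$ if
$$B\ge1\text{ on }X_u,\qquad B\le\eta\text{ on }X_0,\qquad PB\le B+\beta\text{ on }X_s.$$
Its *level* $1-\eta-N\beta$ is a lower bound on the probability of staying in $X_s$ for $N$ steps [1, Theorem 1]. Replacing $B$ by $\min(B,1)$ preserves these conditions.

**Definition 1 (PWC Certificates).** Partition $X_s$ into $K$ cells. An *exact certificate* is an SBF $b$ that is constant on each cell and equals $1$ on $X_u$. It is an *interval certificate* if, for every cell $Q$,
$$\sum_{Q'}\pi_{Q'}\,b(Q')\le b(Q)+\beta$$
for all probability vectors $\pi$ with
$$\inf_{x\in Q}p_{Q'}(x)\le\pi_{Q'}\le\sup_{x\in Q}p_{Q'}(x). \tag{2}$$
Here $Q'$ ranges over the cells and $X_u$. A cell is a *box* if it is the intersection of $X_s$ with a product of intervals.

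Exact certificates are the PWC case of [1, Corollary 1]. Interval certificates are the feasible points of the program in [1, Theorem 2] under the tightest intervals. Looser intervals only shrink the feasible set, so our lower bounds apply to all three algorithms of [1].

**Definition 2 (Benchmark).** Let $\theta=10^{-3}$, $\sigma^2=\theta/N$ and $\rho=\sqrt{1-\sigma^2}$. The benchmark is System (1) with
$$f(x)=\rho x,\qquad X_s=\{r\le1\},\qquad r(x)=\frac{|x|^2-n}{\sqrt n},$$
and with the single initial state $x_0=(1,\dots,1)$.

**Problem 1 (Certificate Size).** Given a threshold $\delta$, determine how the least number of cells of a certificate of level at least $\delta$ grows with $n$.

**Approach overview.** Section 3 states the answer, and Section 4 constructs the certificates. For the lower bounds in Section 5, we show that every certificate has a radial slope on a set of constant probability. On that set, wide intervals would cost order $\sigma$ per step, whereas the budget is of order $\sigma^2$. The probability of the next cell must therefore be close to an end of its interval. We then show that a small convex partition cannot have both properties.

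## 3 Stochastic Barrier Functions for the Benchmark

For $\tau\in[0,1]$ and $|x|^2\le2n$, the vector $x'=\sqrt{1-\tau^2}\,x+\tau\mathbf v$ satisfies
$$\mathbb E\,r(x')=(1-\tau^2)r(x),\qquad \operatorname{Var}r(x')=4\tau^2(1-\tau^2)\frac{|x|^2}{n}+2\tau^4\le8\tau^2. \tag{3}$$
Let $\varphi(t)=\min(t_+^2,1)$, where $t_+=\max(t,0)$.

**Proposition 1.** Both $r^2$ and $\varphi(r)$ are SBFs for the benchmark with $\eta=0$ and $\beta=8\sigma^2$. Their level is $0.992$.

*Proof.* Both vanish at $x_0$ and are at least $1$ on $X_u$. For $r^2$, apply (3) with $\tau=\sigma$. For $\varphi(r)$, use in addition that $(t+\xi)_+^2\le t_+^2+2t_+\xi+\xi^2$ and that $\varphi(r)\le r_+^2$, with equality on $X_s$. □

The following theorem is the main result.

**Theorem 1 (Certificate Size).** Fix $\delta\in(0,0.99]$. There is $N_0$ such that, for each $N\ge N_0$, there are $c,C>0$ with the following property. For all sufficiently large $n$, the least number $K$ of cells of a certificate of level at least $\delta$ for the benchmark satisfies:

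- (a) $e^{c\sqrt n}\le K\le e^{C\sqrt n\log n}$ for exact certificates with convex cells;
- (b) $n^{cn}\le K\le(Cn)^n$ for interval certificates with convex cells;
- (c) $(c\sqrt n)^n\le K\le(C\sqrt n)^n$ for exact certificates with boxes;
- (d) $(cn)^n\le K\le(Cn)^n$ for interval certificates with boxes.

*Proof.* The upper bounds in (b)–(d) follow from Proposition 1 and Theorem 2 with $\varepsilon=0.002$. The upper bound in (a) is Theorem 3. The lower bounds follow from Theorem 4. □

In particular, the partition of Theorem 3 carries a PWC-SBF of level $0.99$, while the interval program on the same partition returns less than $\delta$.

The proofs use the following standard facts.

- **(F1)** If $g$ is $\Lambda$-Lipschitz and $z$ is standard Gaussian, then $\mathbb Ee^{g(z)-\mathbb Eg(z)}\le e^{\Lambda^2/2}$ and $\Pr[|g(z)-\mathbb Eg(z)|>t]\le2e^{-t^2/(2\Lambda^2)}$ [17].
- **(F2)** The Gaussian measure of a translate of a convex set is a log-concave function of the translation [18].
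- **(F3)** The law $\mathcal N(\mu,s^2I)$, conditioned on a convex set of positive volume, has covariance at most $s^2I$ [19].
- **(F4)** A log-concave density on $\mathbb R$ with standard deviation $s$ is bounded by $1/s$ [20].
- **(F5)** Let $\mathbb E|z|^2<\infty$ and $z_\gamma=z+\gamma^{-1/2}w$, where $w$ is an independent standard Gaussian vector. Then the mutual information satisfies $I(z;z_\Gamma)=\frac12\int_0^\Gamma\mathbb E|z-\mathbb E[z\mid z_\gamma]|^2d\gamma$ [15].

## 4 Construction of PWC Certificates

### 4.1 Uniform Grids

**Theorem 2 (Grid Certificates).** In System (1), let $f$ be $L$-Lipschitz and let $X_s$ lie in a ball of radius $R\sqrt n$. Suppose that an SBF of level $\delta$ exists, and let $\varepsilon\in(0,1)$. The cubic grid of mesh $h$ divides $X_s$ into at most $(5+5R/h)^n$ cells. It carries

- an exact certificate of level $\delta-\varepsilon$ if $h=\varepsilon\sigma/(LN\sqrt n)$, and
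- an interval certificate of level $\delta-\varepsilon$ if $h=\varepsilon\sigma/(3LNn)$.

*Proof.* The cubes that meet $X_s$ lie in a ball of radius $(R+h)\sqrt n$, whose volume is at most $(\sqrt{2\pi e}\,(R+h))^n$. This gives the count.

Let $B\le1$ be the SBF and put $\omega=Lh\sqrt n/\sigma$. The transition laws from two points of a cell are within $\omega$ in total variation, so $PB$ varies by at most $\omega$ on a cell. Set $b(Q)=\inf_Q(PB-\beta)_+$. Then $b\le B$ everywhere. Hence $b\le\eta$ on $X_0$, and
$$Pb\le PB\le b+\beta+\omega\quad\text{on }X_s.$$
For the first mesh, $N\omega=\varepsilon$.

For the second mesh, $\omega\sqrt n=\varepsilon/(3N)$. Fix $x\in Q$. At the point $f(x)+\sigma v$, the transition density from any point of $Q$ is at most $e^{\omega|v|}$ times the density from $x$. By (F1), every $\pi$ satisfying (2) obeys
$$\sum_{Q'}\pi_{Q'}b(Q')-Pb(x)\le\sum_{Q'}\Big(\sup_Qp_{Q'}-p_{Q'}(x)\Big)\le e^{\omega\sqrt n+\omega^2/2}-1\le2\omega\sqrt n.$$
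Thus $\beta$ increases by at most $3\omega\sqrt n=\varepsilon/N$. □

The same argument gives the last row of Table 1. It shows that the lower bounds need a restriction on the shape of the cells.

**Proposition 2.** The benchmark has an interval certificate of level $0.99$ whose number of cells is bounded independently of $n$.

*Proof.* Take $B=\min(r^2,1)$. Use $\{r<-1\}$ as one cell, with value $1$. The set $\{|r|\le1\}$ has radial thickness at most $2$. Cut it into shells of thickness at most $\lambda=\sigma/(1000N)$, and define $b$ on them as above.

By rotational symmetry, the extremes of $PB$ and of each $p_{Q'}$ over a shell can be taken along one radial segment. The pointwise supremum of the transition densities along that segment has mass at most $1+\lambda/(\sigma\sqrt{2\pi})$. The preceding proof therefore increases $\beta$ by at most $2\lambda/\sigma=0.002/N$. □

### 4.2 Convex Cells

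Next, we replace the Euclidean norm by a random polyhedral gauge, following the idea of [12, 13].

**Theorem 3 (Subexponential Certificate).** For fixed $N$ and all sufficiently large $n$, the benchmark has an exact certificate of level at least $0.99$ with $\exp(O(N\sqrt n\log n))$ convex cells.

*Proof.* Let $\bar\Phi$ be the standard Gaussian upper tail, and put
$$\omega=\frac1{5000N},\qquad\zeta=\frac{\omega}{10\sqrt n},\qquad u=\sqrt{\frac{4\log n}{\zeta}},\qquad M=\Big\lceil\frac{n^2}{\bar\Phi(u)}\Big\rceil.$$
Then $\log M=O(N\sqrt n\log n)$. Draw independent standard Gaussian vectors $g_1,\dots,g_M$, and define
$$\Gamma(x)=\max_i\frac{\langle g_i,x\rangle}{(1-\zeta)u},\qquad Z_i=\{y:\langle g_i,y\rangle>(1+\zeta)u\max(|y|,\sqrt n)\},\qquad Z=\bigcup_iZ_i.$$
We show that four properties hold with probability tending to one. The nets below have mesh $n^{-2}$ and size $e^{O(n\log n)}$.

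*(i) $|g_i|\le2\sqrt n$ for all $i$.* By (F1), the failure probability is at most $2Me^{-n/2}$.

*(ii) $\Gamma(x)\ge|x|$ for all $x$.* For a fixed unit vector $x$, we have $\Pr[\max_i\langle g_i,x\rangle<u]\le e^{-n^2}$. Take a union bound over a net of the sphere. By (i), passing from the net to the sphere loses at most $2n^{-3/2}\le\zeta u$.

*(iii) $x_0\notin Z$.* Every fixed $y$ satisfies
$$\sum_i\Pr[y\in Z_i]\le M\bar\Phi(u)e^{-\zeta u^2}\le2n^{-2}. \tag{4}$$

*(iv) $p_Z(x)\le\omega$ for all $x\in X_s$ with $\Gamma(x)\le\sqrt n+1$.* For fixed $x'$, the variables $\xi_i=\min(p_{Z_i}(x'),n^{-3})$ are independent, and $\sum_i\mathbb E\xi_i\le2n^{-2}$ by (4). Since $e^t\le1+2t$ on $[0,1]$, we get $\mathbb E\exp(n^3\sum_i\xi_i)\le e^{4n}$. Hence
$$\Pr\Big[\sum_i\xi_i>1/n\Big]\le e^{4n-n^2}.$$
We may thus assume that $\sum_i\xi_i\le1/n$ at every point of a net of $X_s$.

Let $x$ be as in (iv), and let $x'$ be a nearest net point. The Gaussian variable $\langle g_i,\rho x'+\sigma\mathbf v\rangle$ has mean at most $\rho u(\sqrt n+2)$ and standard deviation at most $2\sigma\sqrt n$. Entering $Z_i$ requires it to exceed $u\sqrt n$. For large $n$,
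$$p_{Z_i}(x')\le\bar\Phi\Big(\frac{(1-\rho)u}{4\sigma}\Big)\le n^{-3}.$$
The truncation is therefore inactive at $x'$, and $p_Z(x)\le1/n+n^{-2}/\sigma\le\omega$.

Fix vectors with these four properties. Put $\hat r=(\Gamma^2-n)/\sqrt n$, and define $b=\varphi(\omega\lceil\hat r/\omega\rceil)$ on $X_s$. By (ii), $b\ge\varphi(r)$. On $X_s\setminus Z$, we have $\Gamma(y)^2\le(1+5\zeta)\max(|y|^2,n)$, and so $\hat r\le r_++\omega$. As $\varphi$ is nondecreasing and $2$-Lipschitz,
$$b\le\varphi(r)+4\omega+\mathbf 1_Z.$$
By (iii), $b(x_0)\le4\omega$. If $b(x)<1$, then $\hat r(x)<1$ and (iv) applies. Proposition 1 then gives $Pb(x)\le b(x)+8\sigma^2+5\omega$. If $b(x)=1$, this inequality is trivial. The level is at least $0.992-9N\omega>0.99$.

Finally, group the points of $X_s$ by the least index that attains the maximum in $\Gamma$, and by which of $(-\infty,0],(0,\omega],\dots,(1-\omega,\infty)$ contains $\hat r$. Each index defines a convex cone on which $\Gamma$ is linear and nonnegative. We obtain at most $M(1+1/\omega)$ convex cells, and $b$ is constant on each. □

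## 5 Lower Bounds for PWC Certificates

We prove the lower bounds for a larger class of certificates.

**Definition 3 (Time-Varying Certificate).** A time-varying certificate of level $\delta$ consists of partitions $\Pi_0,\dots,\Pi_N$ of $X_s$ and functions $b_k:\mathbb R^n\to[0,1]$. Each $b_k$ is constant on the cells of $\Pi_k$ and equals $1$ on $X_u$, and
$$b_0(x_0)\le1-\delta,\qquad Pb_{k+1}\le b_k.$$
It is of *interval type* if $\sum_{Q'}\pi_{Q'}b_{k+1}(Q')\le b_k(Q)$ for every $Q\in\Pi_k$ and every probability vector $\pi$ satisfying (2), with $Q'$ ranging over $\Pi_{k+1}\cup\{X_u\}$.

A certificate of Definition 1 gives one of the same level and type through $b_k=\min(1,b+(N-k)\beta)$. Robust value iteration on an interval Markov chain abstraction also produces a certificate of interval type.

**Theorem 4 (Lower Bounds).** For every $\delta\in(0,1)$, there are $N_0$ and $c>0$ such that the following holds for $N\ge N_0$ and $n\ge N^{20}$. Consider a time-varying certificate of level $\delta$ for the benchmark, with at most $K$ convex cells per step.

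- (a) In all cases, $\log K\ge\sqrt n/N^2$.
- (b) If it is of interval type, then $\log K\ge(n\log n)/N^2$.
- (c) If the cells are boxes, then $K\ge(c\sqrt n)^n$.
- (d) If it is of interval type and the cells are boxes, then $K\ge(cn)^n$.

The proof occupies the rest of this section. If one part fails, there is a sequence of certificates with $N\to\infty$ and $n\ge N^{20}$ that violates it. For (c) and (d), this means $K^{1/n}=o(\sqrt n)$ and $K^{1/n}=o(n)$, respectively. All limits refer to this sequence, and all constants depend only on $\delta$. The symbols $O_P$ and $o_P$ denote orders in probability. A statement holds *with high probability (w.h.p.) on $A$* if the probability that $A$ occurs and the statement fails tends to zero.

### 5.1 Linearization

Let $d_k=b_k-Pb_{k+1}\ge0$ be the slack, and let $\ell=\lfloor N^{1/4}\rfloor$. For a time $k\in[N/2,N-\ell]$ and $t=0,1,2$, write
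$$y_t=\mathbf x_{k+t},\qquad w_t=\mathbf v_{k+t},\qquad B_t=b_{k+t}(y_t).$$
Then $y_t\sim\mathcal N(\mu_t,s_t^2I)$, where $|\mu_t|^2+s_t^2n=n$ and $\theta/3\le s_t^2\le\theta$.

**Lemma 1 (Radial Slope).** There are a time $k\in[N/2,N-\ell]$, a constant $\kappa>0$, and a vector $G$ and an event $A$ determined by $y_0$, such that:

- (i) for $t=0,1$, $\ \mathbb E\,d_{k+t}(y_t)=o(\sigma)$ and $B_{t+1}-B_t=\sigma\langle G,w_t\rangle+o_P(\sigma)$;
- (ii) $\Pr[A]\ge\kappa$, and $\kappa\le|G|\le1/\kappa$ on $A$;
- (iii) w.h.p. on $A$, we have $B_0,B_1,B_2\le1-\delta/8$ and $|\langle G,y_1-\mu_1\rangle|\ge\kappa\sqrt n$.

*Proof. Choice of the time.* For a window $[k,k+\ell]$, put $Y=b_{k+\ell}(\mathbf x_{k+\ell})$ and
$$D_k=\sum_{j=k}^{k+\ell-1}\mathbb E\,d_j(\mathbf x_j),\qquad V_k=\mathbb E\operatorname{Var}(Y\mid\mathbf x_k).$$
The process $b_j(\mathbf x_j)$ is a supermartingale with values in $[0,1]$. Hence $\mathbb EY\le1-\delta$, and
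$$\mathbb E\big|b_j(\mathbf x_j)-\mathbb E[Y\mid\mathbf x_j]\big|\le D_k\qquad(k\le j\le k+\ell). \tag{5}$$
It follows that $V_k\le\mathbb EY^2-\mathbb E\,b_k(\mathbf x_k)^2+2D_k$. Over consecutive windows, the $D_k$ sum to at most $1$ and the $V_k$ to at most $3$. At least $N/(3\ell)$ such windows fit in $[N/2,N]$, so one of them has
$$D_k+V_k\le12\ell/N=o(\sigma).$$
Fix this window. The first claim of (i) follows.

*Expansion.* Let $F=P^\ell b_{k+\ell}$, which is smooth, and let $G=\nabla F(y_0)$. Write $\mathbf x_{k+\ell}=\rho^\ell y_0+\tau\xi$, where
$$\tau^2=1-\rho^{2\ell}\sim\ell\sigma^2,\qquad\xi=\sum_{j<\ell}\alpha_j\mathbf v_{k+j},\qquad\alpha_j=\sigma\rho^{\ell-1-j}/\tau.$$
Given $y_0$, the Hermite expansion of $Y$ in the standard Gaussian vector $\xi$ is
$$Y=F(y_0)+\tau\rho^{-\ell}\langle G,\xi\rangle+H,$$
where $H$ contains the terms of degree at least two. By orthogonality, $\mathbb E|G|^2\le V_k/\tau^2=O(1)$ and $\mathbb EH^2\le V_k$.

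Conditioning on $y_0,w_0,w_1$ multiplies the $L^2$ norm of the degree-$m$ term by $(\alpha_0^2+\alpha_1^2)^{m/2}$. The conditional expectation of $H$ thus has norm $O(\sqrt{V_k}/\ell)=o(\sigma)$. The same holds when we condition on fewer variables. With (5), we obtain
$$B_t=F(y_0)+\sigma\sum_{j<t}\rho^{-1-j}\langle G,w_j\rangle+o_P(\sigma),\qquad t=0,1,2. \tag{6}$$
This completes (i).

*The event $A$.* Write $y_0=\mu_0+s_0Re$, where $e$ is uniform on the unit sphere and $R$ is an independent $\chi_n$ variable. Since $\mathbb EF(y_0)\le1-\delta$, we have $F(y_0)\le1-\delta/2$ with probability at least $\delta/2$. Also, $\mathbb E(R-\sqrt n)^2\le2$ and $\mathbb E\langle\mu_0,e\rangle^2\le1$. Hence, for a large constant $M$, a set of directions of measure at least $\delta/4$ has two properties: $|\langle\mu_0,e\rangle|\le M$, and $F(\mu_0+s_0Re)\le1-\delta/2$ for some $R$ within $M$ of $\sqrt n$.

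Along such a ray,
$$r(\mu_0+s_0Re)=\frac{2s_0R\langle\mu_0,e\rangle+s_0^2(R^2-n)}{\sqrt n}.$$
For a large constant $M'>M$, this value lies between $2$ and $O(1)$ at $R=\sqrt n+M'$. At that point $F=1-o(1)$, by (3), Chebyshev's inequality and $\tau\to0$. So $F$ rises from $1-\delta/2$ to $1-\delta/4$ along the ray.

The $\chi_n$ density is bounded below by a positive constant on $[\sqrt n-M',\sqrt n+M']$. Integrating the derivative of $F$ along these rays shows that
$$S=|\langle G,e\rangle|\,\mathbf 1\{F(y_0)<1-\delta/4\}$$
has mean at least a constant $c_1>0$. As $\mathbb ES^2=O(1)$, the Paley–Zygmund inequality bounds $\Pr[S\ge c_1/2]$ below by a positive constant. Let $A=\{S\ge c_1/2,\ |G|\le C_1\}$ for a large constant $C_1$. Then (ii) holds for small $\kappa$. Decreasing $\kappa$ if necessary, (iii) follows from (6) and from
$$\langle G,y_1-\mu_1\rangle=\rho s_0R\langle G,e\rangle+\sigma\langle G,w_0\rangle.\qquad\square$$

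### 5.2 Transition Probabilities of Convex Cells

For a set $Q$ of positive volume, let $a_Q(x)=\mathbb E[\mathbf v\mid\rho x+\sigma\mathbf v\in Q]$. A Gaussian change of measure gives
$$\frac{p_Q(x+\sigma h/\rho)}{p_Q(x)}=\mathbb E\big[e^{\langle\mathbf v,h\rangle-|h|^2/2}\,\big|\,\rho x+\sigma\mathbf v\in Q\big].$$
In particular, $\nabla\log p_Q=(\rho/\sigma)a_Q$, and
$$\langle a_Q(x),h\rangle-\frac{|h|^2}2\ \le\ \log\frac{p_Q(x+\sigma h/\rho)}{p_Q(x)}\ \le\ \langle a_Q(x),h\rangle. \tag{7}$$
The left inequality is Jensen's and holds for every $Q$. The right one holds for convex $Q$, by (F2).

Let $Q_t$ be the element of $\Pi_{k+t}\cup\{X_u\}$ that contains $y_t$. By Lemma 1(iii), $Q_0,Q_1,Q_2$ are convex cells w.h.p. on $A$. Put
$$a_t=a_{Q_{t+1}}(y_t)=\mathbb E[w_t\mid y_t,Q_{t+1}].$$

The first consequence is that a point from which $Q_2$ is not much less likely cannot be far from $y_1$ in the direction $G$.

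**Lemma 2 (Comparison).** Let $\tilde y$ have the same law as $y_1$, and let $w_1$ be independent of $(y_0,y_1,\tilde y)$. If $p_{Q_2}(\tilde y)\ge e^{-\sqrt n}p_{Q_2}(y_1)$ w.h.p. on $A$, then
$$\mathbf 1_A\langle G,\tilde y-y_1\rangle=o_P(\sqrt n).$$

*Proof.* Put $h=(\tilde y-y_1)/\sqrt n$ and
$$W=\mathbf 1_A\langle a_1,h\rangle=\mathbb E[\mathbf 1_A\langle w_1,h\rangle\mid y_0,y_1,\tilde y,Q_2].$$
Then $\mathbb EW=0$ and $\mathbb EW^2\le\mathbb E|h|^2=O(1)$. The hypothesis and the right inequality in (7) give $W\ge-\sigma/\rho$ with probability tending to one. The negative part of $W$ therefore tends to zero in $L^1$. Since the mean is zero, $\mathbb E|W|\to0$.

The variable $\chi=\operatorname{sign}(B_2-B_1)\operatorname{sign}\langle G,h\rangle$ is determined by $(y_0,y_1,\tilde y,Q_2)$. By Lemma 1, $\operatorname{sign}(B_2-B_1)=\operatorname{sign}\langle G,w_1\rangle$ w.h.p. on $A$. Bounding the exceptional event by Cauchy–Schwarz, we get
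$$\mathbb E[\chi W]=\mathbb E[\mathbf 1_A\chi\langle w_1,h\rangle]=\sqrt{2/\pi}\;\mathbb E\Big[\mathbf 1_A\frac{|\langle G,h\rangle|}{|G|}\Big]+o(1).$$
The left side tends to zero, and $|G|\le1/\kappa$ on $A$. □

The next lemma is the only place where the intervals enter. Let $\hat y$ be a *resample* of $y_1$: given the trajectory, it is drawn from $\mathcal N(\mu_1,s_1^2I)$ conditioned on $Q_1$. It has the same law as $y_1$, and $w_1$ is independent of $(y_0,y_1,\hat y)$.

**Lemma 3 (Interval Constraints).** For a certificate of interval type, the following hold w.h.p. on $A$.

- (i) There is no pair $h_+,h_-$ such that both points $y_0+h_\pm$ lie in the closure of $Q_0$ and $\pm\langle a_0,h_\pm\rangle\ge2\sigma+|h_\pm|^2/\sigma$.
- (ii) $p_{Q_2}(\hat y)\ge p_{Q_2}(y_1)/2$.

*Proof.* Fix $Q\in\Pi_j$, and let $\pi$ maximize $\sum_{Q'}\pi_{Q'}b_{j+1}(Q')$ under (2). There is a number $\lambda$ such that $\pi_{Q'}$ is at its upper bound if $b_{j+1}(Q')>\lambda$, and at its lower bound if $b_{j+1}(Q')<\lambda$. Otherwise, mass could be moved to a larger value. For $x\in Q$, it follows that
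$$d_j(x)\ge\sum_{Q'}(b_{j+1}(Q')-\lambda)(\pi_{Q'}-p_{Q'}(x))=\sum_{Q'}|b_{j+1}(Q')-\lambda|\,|\pi_{Q'}-p_{Q'}(x)|. \tag{8}$$

Let $\lambda_t$ be this number for $Q_t$, with $\lambda_t=0$ if $Q_t=X_u$. Let $E_0$ and $E_1$ be the events that $y_0,y_1,y_2\in X_s$ and that (i) or (ii), respectively, fails.

On $E_0$, (7) shows that $\sup_{Q_0}p_{Q_1}\ge2p_{Q_1}(y_0)$ and $\inf_{Q_0}p_{Q_1}\le p_{Q_1}(y_0)/2$. Unless $B_1=\lambda_0$, the maximizer for $Q_0$ then satisfies
$$|\pi_{Q_1}-p_{Q_1}(y_0)|\ge p_{Q_1}(y_0)/2.$$
On $E_1$, the maximizer for $Q_1$ satisfies
$$|\pi_{Q_2}-p_{Q_2}(y_1)|+|\pi_{Q_2}-p_{Q_2}(\hat y)|\ge p_{Q_2}(y_1)/2.$$
Sum over the possible next cells, and apply (8) at $y_0$, or at $y_1$ and $\hat y$. This gives
$$\mathbb E\big[|B_{t+1}-\lambda_t|\,\mathbf 1_{E_t}\big]\le4\,\mathbb E\,d_{k+t}(y_t)=o(\sigma),\qquad t=0,1.$$

On the other hand,
$$B_{t+1}-\lambda_t=(B_t-\lambda_t)+\sigma\langle G,w_t\rangle+o_P(\sigma).$$
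Given $y_0,\dots,y_t$, the first term is fixed. On $A$, the second is Gaussian with standard deviation at least $\kappa\sigma$. Hence, for each fixed $\varepsilon>0$,
$$\Pr[A,\ |B_{t+1}-\lambda_t|\le\varepsilon\sigma]\le2\varepsilon/\kappa+o(1).$$
Markov's inequality now yields $\Pr[A\cap E_t]\le2\varepsilon/\kappa+o(1)$. As $\varepsilon$ is arbitrary, the lemma follows. □

### 5.3 Convex Cells

**Proof of Theorem 4(a).** Suppose that $\log K<\sqrt n/N^2$, and let $\tilde y$ be a copy of $y_1$ independent of the trajectory.

Taking $h=a_Q(x)$ in the left inequality of (7) gives $|a_Q|^2/2\le-\log p_Q$. Hence $\psi_Q=\sqrt{-\log p_Q}$ is $(1/\sigma)$-Lipschitz. Apply (F1) and a union bound over the sets $Q\in\Pi_{k+2}\cup\{X_u\}$ of positive volume. All of them satisfy
$$|\psi_Q(\tilde y)-\psi_Q(y_1)|\le n^{1/4}/2,$$
except with probability $2(K+1)e^{-\sigma^2\sqrt n/16}=o(1)$. Moreover,
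$$\Pr[\psi_{Q_2}(y_1)>n^{1/4}/2]\le(K+1)e^{-\sqrt n/4}=o(1).$$
Thus $p_{Q_2}(\tilde y)\ge e^{-\sqrt n}$ with probability tending to one, and Lemma 2 applies. By independence, $\langle G,\tilde y-\mu_1\rangle=O_P(1)$ on $A$. Therefore $\langle G,y_1-\mu_1\rangle=o_P(\sqrt n)$ on $A$, which contradicts Lemma 1. □

For part (b), we need to know that the cells of a small partition are thick in most directions.

**Lemma 4 (Thickness).** There is a deterministic $t\in[s_0n^{-0.9},n^{-0.6}]$ such that, for either sign,
$$\Big(\mathbb E\big[\operatorname{dist}(y_0\pm ta_0,Q_0)^2\,\mathbf 1\{y_0\in X_s\}\big]\Big)^{1/2}\le t\Big(1+2\sqrt{\frac{\log(K+1)}{\log n}}\Big).$$

*Proof.* Let $z=(y_0-\mu_0)/s_0$ and $z_\gamma=z+\gamma^{-1/2}w_0$, and put
$$\Delta(\gamma)=\mathbb E\big|\mathbb E[z\mid z_\gamma,Q_0]-\mathbb E[z\mid z_\gamma]\big|^2.$$
Apply (F5) with and without conditioning on $Q_0$, and subtract. For every $\Gamma>0$,
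$$\frac12\int_0^\Gamma\Delta(\gamma)\,d\gamma=I(z;z_\Gamma)-I(z;z_\Gamma\mid Q_0)=I(Q_0;z_\Gamma)\le\log(K+1).$$
Hence some $\gamma\in[n^{1.2},n^{1.8}]$ satisfies $\gamma\Delta(\gamma)\le4\log(K+1)/\log n$. Set $t=s_0\gamma^{-1/2}$.

The vector $\mathbb E[z\mid z_\gamma]=z_\gamma/(1+1/\gamma)$ is within $\sqrt n/\gamma\le\gamma^{-1/2}$ of $z_\gamma$ in $L^2$. If $Q_0$ is convex, its closure contains $\mu_0+s_0\mathbb E[z\mid z_\gamma,Q_0]$. The triangle inequality proves the claim with $y_0+tw_0$ in place of $y_0\pm ta_0$. By symmetry, it also holds with $y_0-tw_0$. The distance to a convex set is a convex function, so Jensen's inequality given $(y_0,Q_1)$ replaces $w_0$ by $a_0$. □

**Proof of Theorem 4(b).** Suppose that $\log K<(n\log n)/N^2$. The strategy is to show that $a_0$ is short, deduce that the centroid of $Q_1$ is close to $\mu_1$, and then contradict the radial slope.

*Step 1.* By Lemma 4, on $\{y_0\in X_s\}$ there are points $y_0+h_\pm$ in the closure of $Q_0$ with
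$$|h_\pm\mp ta_0|=O_P(t\sqrt n/N).$$
Consider the event $|a_0|\ge\sqrt n\,N^{-3/4}$. W.h.p. on it, these errors are at most $t|a_0|/2$. In that case,
$$\pm\langle a_0,h_\pm\rangle\ge t|a_0|^2/2,\qquad|h_\pm|^2\le4t^2|a_0|^2.$$
Since $n\ge N^{20}$, we have $t/\sigma\to0$ and $t|a_0|^2/\sigma=\Omega(n^{0.1}/N)\to\infty$. So $h_+,h_-$ form a pair excluded by Lemma 3(i). Therefore, w.h.p. on $A$,
$$|a_0|<\sqrt n\,N^{-3/4}=o(\sigma\sqrt n). \tag{9}$$

*Step 2.* Let $m=\mathbb E[y_1\mid Q_1]-\mu_1$. Gaussian regression gives
$$w_0=\frac{\sigma}{s_1^2}(y_1-\mu_1)+w',$$
where $w'$ is independent of $y_1$, is centered, and has covariance $(1-\sigma^2/s_1^2)I$. Condition on a convex value of $Q_1$. By (F3), $w_0$ then has mean $\sigma m/s_1^2$ and covariance at most $I$. The vector $a_0=\mathbb E[w_0\mid y_0,Q_1]$ has the same conditional mean and no larger covariance. Projecting onto the direction of $m$ gives
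$$\sigma|m|/s_1^2\le|a_0|+O_P(1)\quad\text{on }\{y_1\in X_s\}.$$
By (9), $|m|=o_P(\sqrt n)$ on $A$.

*Step 3.* Decompose
$$\langle G,y_1-\mu_1\rangle=\langle G,y_1-\hat y\rangle+\langle G,\hat y-\mu_1-m\rangle+\langle G,m\rangle.$$
On $A$, the first term is $o_P(\sqrt n)$ by Lemmas 2 and 3(ii). Given $(y_0,y_1)$ with $y_1\in X_s$, the second term has mean zero and variance at most $|G|^2$, by (F3). The third term is $o_P(\sqrt n)$ by Step 2. The sum is thus $o_P(\sqrt n)$ on $A$, which contradicts Lemma 1. □

### 5.4 Boxes

Assume now that all cells are boxes. Call a cell *inner* if its closure misses the sphere $\{r=1\}$. By connectedness, an inner cell is itself a product of intervals.

**Lemma 5.** W.h.p. on $A$, both $Q_0$ and $Q_1$ are inner.

*Proof.* Let $t\in\{0,1\}$, and suppose that the closure of $Q\in\Pi_{k+t}$ contains a point $x$ with $r(x)=1$. By continuity, $b_{k+t}(Q)\ge Pb_{k+t+1}(x)$. By backward induction, this is at least the probability of leaving $X_s$ from $x$ within $\ell-1$ steps.

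For the chain started at $x$, the variables $\xi_j=\langle\mathbf x_j/|\mathbf x_j|,\mathbf v_j\rangle$ are independent standard Gaussians, and
$$r(\mathbf x_{j+1})=\rho^2r(\mathbf x_j)+2\rho\sigma\frac{|\mathbf x_j|}{\sqrt n}\xi_j+\sigma^2r(\mathbf v_j).$$
For fixed $j$, this gives $r(\mathbf x_j)=1+2\sigma(\xi_0+\dots+\xi_{j-1})+o_P(\sigma)$. A Gaussian random walk almost surely becomes positive, and $\ell\to\infty$. The exit probability, which by symmetry does not depend on $x$, therefore tends to one. Hence all cells that are not inner have value $1-o(1)$, and Lemma 1(iii) finishes the proof. □

For an inner cell $Q$, let $z_i=\sup_{x\in Q}|x_i|$ and define
$$J(x)=\sum_i(z_i^2-x_i^2),\qquad x\in Q.$$
The corners of $Q$ lie in $X_s$, so $0\le J\le\sqrt n\,(1-r)$. By (3), $\mathbb E\,r(y_t)^2\le1$. Consequently,
$$\mathbb E\big[J(y_t)\,\mathbf 1\{Q_t\text{ inner}\}\big]\le2\sqrt n,\qquad t=0,1. \tag{10}$$

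**Proof of Theorem 4(c).** Each coordinate of $y_0$ has a bounded density, so $\mathbb E\sum_i(-\log|y_{0,i}|)_+=O(n)$. Combine this with (10), Lemma 5 and Markov's inequality. For a large constant $M$, the following hold together with probability at least $\kappa/2$:
$$Q_0\text{ is inner},\qquad J(y_0)\le M\sqrt n,\qquad\prod_i|y_{0,i}|\ge M^{-n}.$$
A cell $Q$ containing such a point has $\prod_iz_i\ge M^{-n}$. Since $z_i^2-x_i^2\ge z_i(z_i-|x_i|)$,
$$\operatorname{vol}\{x\in Q:J(x)\le M\sqrt n\}\le e^n\prod_i\int_{-z_i}^{z_i}e^{-\sqrt n\,z_i(z_i-|x_i|)/M}dx_i\le\Big(\frac{2eM^2}{\sqrt n}\Big)^n.$$
The density of $y_0$ is at most $s_0^{-n}$. Hence $K\ge\frac\kappa2\big(s_0\sqrt n/(2eM^2)\big)^n$, which contradicts $K^{1/n}=o(\sqrt n)$. □

**Proof of Theorem 4(d).** We first show that $Q_1$ nearly determines the noise. Given an inner cell $Q_1$, the coordinate $y_{1,i}$ has a log-concave density, with some standard deviation $\varsigma_i$. By (F4), $z_i-|y_{1,i}|\ge\varsigma_i/4$ with conditional probability at least $1/2$. Hence
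$$\varsigma_i^2\le32\,\mathbb E[z_i^2-y_{1,i}^2\mid Q_1].$$
Moreover, $\sigma(w_0-a_0)=y_1-\mathbb E[y_1\mid y_0,Q_1]$, and further conditioning can only reduce the mean squared error. By (10),
$$\mathbb E\big[|w_0-a_0|^2\,\mathbf 1\{Q_1\text{ inner}\}\big]\le64\sqrt n/\sigma^2=O(n^{0.55}). \tag{11}$$

For $x$ in an inner cell, let $\epsilon_i(x)$ be the distance from $x_i$ to the nearer end of the $i$-th side, truncated at $n^{-0.9}$. Put $h_i=\operatorname{sign}(w_{0,i})\,\epsilon_i(y_0)$. Both points $y_0\pm h$ lie in the closure of $Q_0$, and $|h|\le n^{-0.4}$. Given $y_0$, the variable $\langle w_0,h\rangle$ has mean $\sqrt{2/\pi}\sum_i\epsilon_i(y_0)$ and variance at most $n^{-0.8}$. With (11) and Lemma 5, this yields
$$\langle a_0,h\rangle=\sqrt{2/\pi}\,\sum_i\epsilon_i(y_0)+o_P(1)\quad\text{on }A.$$
As $2\sigma+|h|^2/\sigma\to0$, Lemma 3(i) with $h_\pm=\pm h$ shows that $\sum_i\epsilon_i(y_0)<1$ w.h.p. on $A$.

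The sides of an inner cell $Q$ have length at most $3\sqrt n$. Therefore
$$\operatorname{vol}\Big\{x\in Q:\sum_i\epsilon_i(x)<1\Big\}\le e^n\int_Qe^{-n\sum_i\epsilon_i(x)}dx\le e^n\Big(\frac2n+3\sqrt n\,e^{-n^{0.1}}\Big)^n\le\Big(\frac9n\Big)^n.$$
It follows that $K\ge\frac\kappa2(s_0n/9)^n$, which contradicts $K^{1/n}=o(n)$. □

## 6 Conclusion

In this work, we bound what adaptive partitioning can achieve for PWC-SBFs in high dimension. On a decoupled linear Gaussian benchmark with a quartic barrier, the interval program of [1] needs $n^{\Theta(n)}$ convex cells. Among box partitions, the uniform grid is optimal up to a factor $e^{O(n)}$. The exact barrier conditions can be met with $\exp(O(\sqrt n\log n))$ convex cells. Avoiding superexponential growth on this benchmark therefore requires non-convex cells, richer pieces, or more information about the kernel than entrywise intervals provide.

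These results are asymptotic. We do not compute $N_0$, and we make no claim about small dimensions, where a saving of $e^{O(n)}$ can be valuable. Theorem 3 bounds the size of a certificate and gives no general algorithm for finding or checking one.

Several questions remain. One is whether the factor $\log n$ in Theorem 1(a) is necessary. Another is whether the factor $N^{-2}$ in Theorem 4(b) can be replaced by a constant independent of the horizon. A third is whether some tractable relaxation of the kernel retains subexponential certificates with convex cells.
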